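# Radius updates in mixed-integer linearization: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential mixed-integer linearization minimizes a smooth function by solving mixed-integer linear programs (MILPs) within a trust region, whose radius is either adapted in the classical way or reset after each successful step. We show that this choice makes an exponential difference once the objective is perturbed by a random linear term of size $\sigma$. With $n$ real variables and tolerance $\varepsilon$, resetting needs $O(\sigma^{-n}\log^2(1/\varepsilon))$ MILPs in expectation, whatever the number of integer variables and constraints. Remembering rejected radii removes one logarithm, and both bounds are attained. The classical update gains nothing: with five real variables, it can need its worst-case number $\Theta(1/\varepsilon)$ of MILPs for every perturbation.

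**AMS MSC.** 65K05, 90C11, 90C30, 90C60.

## 1 Introduction

A local method for mixed-integer nonlinear optimization is affordable only if it calls its MILP solver sparingly. De Marchi's trust region method [4] offers two ways to choose the next radius, a classical update and a reset, and treats them as interchangeable. We ask whether they are, and how many MILPs each needs when the objective is not exactly adversarial.

We consider the problems

$$
\text{minimize}\quad f_c(x):=g(u)+\langle b,z\rangle+\langle c,u\rangle\qquad\text{over}\quad x=(u,z)\in\mathcal X, \tag{P}
$$

where $\mathcal X$ is the intersection of a polyhedron with $\mathbb R^n\times\mathbb Z^p$. An adversary picks $g$, $b$ and $\mathcal X$, and then $c$ is drawn uniformly from the Euclidean ball of radius $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the polyhedral norm that defines the trust region, scaled so that $\|\cdot\|\le|\cdot|$. Our blanket assumptions involve three positive constants $L,R,G$:

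- **(A1)** $g$ is continuously differentiable, and $|g(u')-g(u)-\langle\nabla g(u),u'-u\rangle|\le\frac L2\|u'-u\|^2$ for all $(u,z),(u',z')\in\mathcal X$;
- **(A2)** $\mathcal X$ is nonempty and compact, and $|u|\le R$ on $\mathcal X$;
- **(A3)** $\max_{\mathcal X}f_0-\min_{\mathcal X}f_0\le G$.

Nothing is assumed about $p$, the number of constraints, or the shape and mutual position of the polyhedral pieces of $\mathcal X$. We seek bounds that are uniform in all of these.

**Related Work.** The method of [4], also used as a subsolver in [5], descends from successive linear programming [2]. Resets serve in [9, 10] to establish stationarity of accumulation points under complementarity and integrality constraints. Conditions on radius updates that yield worst-case bounds for smooth problems are studied in [11]. In the worst case, a polynomial dependence on the tolerance is unavoidable for smooth nonconvex objectives, even in fixed dimension [8, 16].

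Smoothed analysis is due to Spielman and Teng [14]. The closest results we know are bounds logarithmic in the tolerance for gradient methods on zero-sum games [1] and on structured classes of smooth objectives [3]. Almost every linear perturbation also regularizes a given semialgebraic problem [6], but that statement is not uniform over feasible sets. Our counting argument is in the spirit of Yomdin's quantitative Sard theorem [15]. To dispense with any regularity of $\mathcal X$, it borrows the sliding paraboloids of elliptic regularity theory [13].

**Contributions and Outline.** For fixed $n,L,R,G$, fixed algorithmic parameters and $\sigma\le1$, we determine the largest expected number of MILPs under three radius rules.

| Radius rule | Number of MILPs | Lower bound proved for |
|---|---|---|
| classical [4] | $\Theta(1/\varepsilon)$ | $n\ge5$, all parameters |
| reset [4] | $\Theta(\sigma^{-n}\log^2(1/\varepsilon))$ | $n\ge3$, monotone variant, $\varepsilon\le\sigma^{5n}$ |
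| memory (new) | $\Theta(\sigma^{-n}\log(1/\varepsilon))$ | $n\ge3$, monotone variant, $\varepsilon\le\sigma^{5n}$ |

The upper bounds hold for every norm and all parameters. The lower bounds use the $\ell_\infty$-norm and suitable $L,R,G$, and the last two are for small $\sigma$.

Section 2 shows that, after the perturbation, few well-separated points admit an approximate quadratic minorant. Section 3 proves that resets confine the iterates to such points and derives the upper bounds. Section 4 gives the matching examples, including a feasible set that reads the perturbation off the iterates and uses it to keep the classical radius small.

## 2 Approach and Optimality Concepts

This section recalls the criticality measure, introduces a stronger notion of approximate optimality, and counts the points that satisfy it.

### 2.1 From criticality to supported points

As in [4], only the real variables are localized. For $x=(u,z)\in\mathcal X$ let

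$$
\mathbb B_{\rm PL}(x,\Delta):=\{(u',z') : \|u'-u\|\le\Delta\},\qquad
\Psi(x;\Delta):=\max_{x'\in\mathcal X\cap\mathbb B_{\rm PL}(x,\Delta)}\langle\nabla f_c(x),x-x'\rangle .
$$

The point $x$ is *critical* if $\Psi(x;\Delta)=0$ for some $\Delta>0$. On a convex set, $\Psi(x;\Delta)/\Delta$ is nonincreasing in $\Delta$, so a small trust region carries information about all larger ones. Integrality destroys this property.

**Example 2.1.** Minimize $-u_1-u_2$ subject to $u_2=2z$, $2z\le u_1\le1+z$ and $z\in\{0,1\}$. With the $\ell_\infty$-norm, $\Psi(0;1)=1$ and $\Psi(0;2)=4$. Thus the monotonicity can fail at a noncritical point, contrary to [4, Lemma 2.7]. Our proofs do not rely on the analysis in [4].

We therefore work with a condition that involves a whole range of radii. Fix $M>0$ and $\bar r>0$.

**Definition 2.2 (supported points).** A point $x=(u,z)\in\mathcal X$ is *$t$-supported* if

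$$
f_c(x')\ge f_c(x)-t-M|u'-u|^2\qquad\text{for all }x'=(u',z')\in\mathcal X\text{ with }|u'-u|\le\bar r .
$$

For $r>0$, let $\Pi(c,r)$ be the largest number of $Mr^2$-supported points whose real parts have pairwise Euclidean distance at least $\min\{r,\bar r\}$.

### 2.2 Counting supported points

Let $B(o,r)$ denote an open Euclidean ball. We use the Hardy–Littlewood inequality [12, Theorem 7.4]: for a finite Borel measure $\mu$ on $\mathbb R^n$ and $\tau>0$,

$$
\operatorname{vol}\Big\{c:\ \sup_{r>0}\frac{\mu(B(c,r))}{\operatorname{vol}B(c,r)}>\tau\Big\}\le\frac{3^n\mu(\mathbb R^n)}{\tau}. \tag{1}
$$

**Lemma 2.3.** Let $\Lambda:=3+9R/\bar r+24MR/\sigma$. For $|c|\le\sigma$, the function $\Pi$ has a measurable majorant $\bar\Pi$ such that

1. $\mathbb E\,\bar\Pi(c,r)\le(7\Lambda)^n$ for every $r>0$;
2. for every $\delta\in(0,1)$, $\sup_{r>0}\bar\Pi(c,r)\le(19\Lambda)^n/\delta$ with probability at least $1-\delta$.

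*Proof.* Put $r_0:=\min\{R,\bar r/3\}$ and cover $\{|u|\le R\}$ by at most $(3R/r_0)^n\le\Lambda^n$ closed balls of radius $r_0$. Take one, with center $o$, for which $Y:=\{x\in\mathcal X:|u-o|\le r_0\}$ is nonempty.

For $w\in\Omega:=B(-4Mo,\sigma+8Mr_0)$, let $\pi(w)$ be the real part of a minimizer of

$$
f_0(x')+2M|u'|^2+\langle w,u'\rangle\qquad\text{over }x'\in Y. \tag{2}
$$

The optimal value is concave in $w$ and has $\pi(w)$ as a supergradient. Hence $\pi$ equals its gradient almost everywhere and is Lebesgue measurable. Let $\mu_Y$ be the image of Lebesgue measure on $\Omega$ under $\Phi(w):=w+4M\pi(w)$. This measure depends on neither $c$ nor $r$.

Consider a family of points as in the definition of $\Pi(c,r)$, and suppose that $j\ge2$ of them lie in $Y$. Since $2r_0<\bar r$, we have $r\le2r_0$, and their real parts are at least $r$ apart. The $j$ associated balls $B(c-4Mu,2Mr)$ are therefore disjoint and contained in $\Omega$.

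Let $x=(u,z)$ be one of these points and let $w=c-4Mu+\xi$ with $|\xi|<2Mr$. Up to a constant, the objective in (2) equals

$$
f_c(x')+2M|u'-u|^2+\langle\xi,u'-u\rangle .
$$

Put $d:=\pi(w)-u$. Comparing the minimizer with $x$, and using that $x$ is $Mr^2$-supported, we obtain

$$
0\ge-Mr^2+M|d|^2-2Mr|d| .
$$

Thus $|d|\le(1+\sqrt2)r$ and $|\Phi(w)-c|=|\xi+4Md|<12Mr$. So $\Phi$ maps all $j$ balls into $B(c,12Mr)$, which gives

$$
j\operatorname{vol}B(0,2Mr)\le\mu_Y(B(c,12Mr)).
$$

Summing over the cover, with $\mu:=\sum_Y\mu_Y$, yields

$$
\Pi(c,r)\le\bar\Pi(c,r):=\Lambda^n+6^n\,\frac{\mu(B(c,12Mr))}{\operatorname{vol}B(c,12Mr)} .
$$

The total mass satisfies

$$
\frac{\mu(\mathbb R^n)}{\operatorname{vol}B(0,\sigma)}\le\Big(\frac{3R}{r_0}\Big)^n\Big(1+\frac{8Mr_0}{\sigma}\Big)^n\le\Lambda^n .
$$

By Fubini's theorem, the quotient in $\bar\Pi$ integrates over $c\in\mathbb R^n$ to $\mu(\mathbb R^n)$, which proves the first assertion. The second follows from (1) with $\tau=(3\Lambda)^n/\delta$. ∎

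## 3 Sequential linearization with three radius rules

We now state the method and bound the number of subproblems it solves.

### 3.1 Algorithm

> **Algorithm 1** ([4], with the radius rule left open)
>
> *Input:* $x^0\in\mathcal X$, $\varepsilon>0$. *Data:* $\Delta_0>0$, $\varrho,\kappa\in(0,1)$, $\kappa_m\in(0,1]$.
>
> Set $m_0:=f_c(x^0)$. For $k=0,1,2,\dots$:
> 1. Compute $x^{k+1}\in\arg\min\{\langle\nabla f_c(x^k),x\rangle : x\in\mathcal X\cap\mathbb B_{\rm PL}(x^k,\Delta_k)\}$.
> 2. Set $a_k:=m_k-f_c(x^{k+1})$ and $\Psi_k:=\Psi(x^k;\Delta_k)$. If $\Psi_k\le\varepsilon$, return $x^k$.
> 3. If $a_k<\varrho\Psi_k$, *reject*: reduce $\Delta_k$ and go to Step 1.
> 4. *Accept*: set $m_{k+1}:=m_k-\kappa_ma_k$ and select $\Delta_{k+1}$.

Each execution of Step 1 is one MILP, which we call a *trial*. The *monotone variant* has $\kappa_m=1$. We consider the following rules.

- **(C) Classical.** A rejection multiplies the radius by $\kappa$. Given $\varrho\le\varrho_1<\varrho_2<1$, the next radius $\Delta_{k+1}$ is $\kappa\Delta_k$, $\Delta_k$ or $\Delta_k/\kappa$, according as $a_k/\Psi_k$ is below $\varrho_1$, in $[\varrho_1,\varrho_2)$, or at least $\varrho_2$.
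- **(R) Reset.** A rejection multiplies the radius by $\kappa$. Every iteration, including the first, starts with a radius in a fixed interval $[\Delta_{\min},\Delta_{\max}]\subset(0,\infty)$.
- **(M) Memory.** A radius $\Delta$ is *blocked* if it has already been rejected at some iterate $x^j$, $j\le k$, with $\|u^j-u^k\|\le\Delta/2$. Every trial uses the largest unblocked radius among $\Delta_0,\kappa\Delta_0,\kappa^2\Delta_0,\dots$. Here we set $\Delta_{\min}=\Delta_{\max}:=\Delta_0$.

Rules (C) and (R) are those of [4], whose experiments use (C). Rule (M) adds to the reset a list of past failures, much like a tabu list [7].

Let $N(c,\varepsilon)$ be the largest number of trials in a run, over all starting points and all choices that the algorithm leaves open. In particular, the starting point may depend on $c$. Expectations of $N$ are understood as outer expectations.

### 3.2 Complexity analysis

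Put $e_k:=m_k-f_c(x^k)$. The *residual* of a trial with radius $\Delta$ in iteration $k$ is

$$
\theta:=e_k+\Psi(x^k;\Delta).
$$

We also fix the constants

$$
\bar G:=G+2\sigma R+2LR^2,\qquad M:=\frac{4L}{\kappa^2(1-\varrho)},\qquad \bar r:=\frac{\Delta_{\min}}2 .
$$

**Lemma 3.1 (descent).** Under each rule, $\{m_k\}$ is decreasing, $e_0=0$ and $e_{k+1}=(1-\kappa_m)a_k\ge0$. Moreover:

1. every trial has $\theta\le\bar G$;
2. a rejected trial has $\varepsilon<\theta<L\Delta^2/(2(1-\varrho))\le M(\Delta/2)^2$;
3. the accepted trial of an iteration $k\ge1$ has $m_{k-1}-m_{k+1}\ge\kappa_m\varrho\,\theta$.

*Proof.* The opening claims follow from Step 4, since $a_k\ge\varrho\Psi_k>0$ upon acceptance. By (A1), every trial satisfies $|a_k-\theta|\le\frac L2\|u^{k+1}-u^k\|^2$. Together with $a_k\le m_0-\min_{\mathcal X} f_c\le G+2\sigma R$, this gives the first item. A rejected trial has $\theta\ge\Psi_k>\varepsilon$ and $\theta-\frac L2\Delta^2\le a_k<\varrho\theta$, which gives the second. Finally,

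$$
m_{k-1}-m_{k+1}=\kappa_m(a_{k-1}+a_k)\ge\kappa_m(e_k+\varrho\Psi_k)\ge\kappa_m\varrho\,\theta. \qquad∎
$$

It follows that at most $\bar G/(\kappa_m\varrho\varepsilon)$ trials are accepted and that rejected radii exceed $\sqrt{\varepsilon/M}$. Under (C), each acceptance undoes at most one reduction of the radius, so rejections outnumber acceptances by at most $O(\log(1/\varepsilon))$. Hence

$$
N(c,\varepsilon)=O(1/\varepsilon)\qquad\text{under (C), for every }|c|\le\sigma. \tag{3}
$$

The other two rules have a property that (C) lacks: whenever they use a small radius, all the larger ones have failed nearby.

**Lemma 3.2 (support).** Under (R) or (M), a trial with residual $\theta$ in iteration $k$ satisfies

$$
f_c(x)\ge m_k-\theta-M\|u-u^k\|^2\qquad\text{for all }x\in\mathcal X\cap\mathbb B_{\rm PL}(x^k,\bar r). \tag{4}
$$

In particular, $x^k$ is $\theta$-supported.

*Proof.* By (A1), any trial, say in iteration $j$ with radius $\Delta'$ and residual $\theta'$, gives

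$$
f_c(x)\ge m_j-\theta'-\tfrac L2\|u-u^j\|^2\qquad\text{on }\mathcal X\cap\mathbb B_{\rm PL}(x^j,\Delta'). \tag{5}
$$

Let $\Delta$ be the radius of the given trial and let $d:=\|u-u^k\|\le\bar r$. If $d\le\Delta$, then (4) follows from (5).

Suppose $d>\Delta$. Under either rule, $\Delta=\kappa^i\bar\Delta$ for some $\bar\Delta\ge\Delta_{\min}\ge2d$, and each $\Delta'\in\{\bar\Delta,\dots,\kappa^{i-1}\bar\Delta\}$ has been rejected in an iteration $j\le k$ with $\|u^j-u^k\|\le\Delta'/2$. Take the smallest such $\Delta'$ with $\Delta'\ge2d$. Then $\Delta'<2d/\kappa$ and $\|u-u^j\|\le\Delta'$. By (5) and Lemma 3.1,

$$
f_c(x)\ge m_j-\frac{L\Delta'^2}{1-\varrho}\ge m_k-Md^2. \qquad∎
$$

Since $m_k-\theta=f_c(x^k)-\Psi_k$, inequality (4) also shows that the returned point is $\varepsilon$-supported. The guarantee at termination thus covers a neighborhood of fixed size, however small the last radius is.

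We can now combine the two lemmas with the count of supported points.

**Theorem 3.3.** Suppose (A1)–(A3) hold and $0<\varepsilon<\min\{\bar G,M\Delta_{\max}^2\}$. With $\Lambda$ as in Lemma 2.3, put

$$
K:=\frac{10\,(19\Lambda)^n}{\kappa_m\varrho},\qquad J:=\Big\lceil\log_2\frac{\bar G}{\varepsilon}\Big\rceil,\qquad J':=\Big\lceil\log_{1/\kappa}\big(\Delta_{\max}\sqrt{M/\varepsilon}\big)\Big\rceil .
$$

Then

$$
\mathbb E\,N(c,\varepsilon)\le\begin{cases}(KJ+1)(J'+1)&\text{under (R)},\\ K(J+J')+1&\text{under (M)}.\end{cases}
$$

Moreover, with probability at least $1-\delta$, these bounds with $K/\delta$ in place of $K$ hold for $N(c,\varepsilon)$ itself, simultaneously for all such $\varepsilon$.

*Proof.* Fix $c$ and a run. Given $t>0$, let $r:=\sqrt{t/M}$. We first show that

$$
\#\{\text{accepted trials with residual in }(t/2,t]\}\le\frac{10}{\kappa_m\varrho}\,\Pi(c,r). \tag{6}
$$

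Go through the corresponding iterations in order. If the current $u^l$ is at Euclidean distance less than $\min\{r,\bar r\}$ from an earlier *leader*, assign $l$ to one such leader. Otherwise make $l$ a leader. The leaders are $t$-supported by Lemma 3.2, so there are at most $\Pi(c,r)$ of them.

Let $l_1<\dots<l_s$ be the iterations assigned to a leader $k$, with $s\ge1$. By (4),

$$
m_{l_s}\ge f_c(x^{l_s})\ge m_k-2t .
$$

Sum the third item of Lemma 3.1 over $l_1,\dots,l_{s-1}$. Only decrements $m_j-m_{j+1}$ with $k\le j<l_s$ occur, each at most twice. Therefore

$$
(s-1)\,\kappa_m\varrho\,t/2\le2(m_k-m_{l_s})\le4t .
$$

The group thus has $s+1\le10/(\kappa_m\varrho)$ members, proving (6).

Accepted trials have residuals in $(\varepsilon,\bar G]$, so all of them are counted by (6) with $t=2\varepsilon,4\varepsilon,\dots,2^J\varepsilon$.

It remains to count rejections, whose radii exceed $\sqrt{\varepsilon/M}$. Under (R), each iteration, including the final one, has at most $J'$ of them. Under (M), at most $J'$ different radii are ever rejected. The iterates at which a given radius $\Delta$ is rejected are more than $\Delta/2$ apart, by the definition of blocking. They are $M(\Delta/2)^2$-supported by Lemmas 3.1 and 3.2, so there are at most $\Pi(c,\Delta/2)$ of them.

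All these bounds involve $\Pi(c,\cdot)$ at arguments that depend on neither $c$ nor the run. Adding the final trial and applying the two parts of Lemma 2.3 proves the two assertions. ∎

Because the constants ignore the structure of $\mathcal X$, the argument also gives exact termination on discrete sets. These include integer programs whose nonlinearity depends on $n$ linear forms $u$ of the integer variables.

**Corollary 3.4.** Suppose that distinct real parts of feasible points are at least $h$ apart in $\|\cdot\|$. Then the monotone variant with rule (M) and $\varepsilon=0$ returns a critical point after $O(K\log(1/h))$ trials in expectation, as $h\to0$.

*Proof.* Accepted trials with residual above $Mh^2$ are counted by (6). For $k\ge1$, the iterate $x^k$ minimizes $\langle b,z\rangle$ among feasible points with real part $u^k$. As $f_c(x^k)$ strictly decreases, these real parts are distinct. Hence at most $1+\Pi(c,h)$ accepted trials have residual at most $Mh^2$. A trial with $\Delta<h$ leaves $u$ unchanged, so it has $a_k=\Psi_k$ and is not rejected. The rejections at the remaining $O(\log(1/h))$ radii are counted as in Theorem 3.3. ∎

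**Remark 3.5.** Integrality of $z$ was never used. Real variables that enter the objective linearly may be included in $z$ and left out of the trust region. Then $n$ counts only the nonlinear variables.

## 4 Lower-Bound Examples

We give two examples, the first matching (3) and the second matching Theorem 3.3. Both use $\|\cdot\|=\|\cdot\|_\infty$.

Scaling the real parts of $\mathcal X$ by $\gamma>0$, and replacing $g,b$ with $\gamma g(\cdot/\gamma),\gamma b$, scales all radii and the tolerance by $\gamma$ and leaves $c$ unchanged. We may therefore choose $\Delta_0$ freely.

### 4.1 A track that reads the perturbation

We treat a class of rules containing (C). A rule has *expansion at most $\Gamma\ge1$* if rejections multiply the radius by $\kappa$, and $\Delta_k\le\Delta_{k+1}\le\Gamma\Delta_k$ whenever $a_k\ge\Psi_k$. Rule (C) has $\Gamma=1/\kappa$.

To keep the radius small we must provoke rejections. By Lemma 3.1 these require $\Psi=O(\Delta^2)$, whereas the perturbation contributes terms of order $\sigma\Delta$. We therefore let the iterates carry out a bisection search for two components of $c$. Two further coordinates store the estimate, and the costs cancel it. A fifth coordinate keeps the stages of the search apart.

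**Tracks.** Write $u=(v,y,s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ and $c=(c_v,c_y,c_s)$, with $\|c\|\le1$. Set $\Delta_0=\eta:=\kappa_m/(1000\Gamma)$. For small $\varepsilon$, let $I\ge1$ be the largest integer with $\kappa\eta4^{-I}>2\varepsilon$, and put

$$
\tau:=\kappa\eta2^{-I-1},\qquad T:=6(2I+2^I).
$$

Divide the time interval $[0,T)$ into *laps* $[6\ell,6\ell+6)$. Lap $\ell$ has scale $q_\ell:=\max\{2^{-\lfloor\ell/2\rfloor},2^{-I}\}$, so that $\sum_\ell q_\ell\le5$. Let $w_\ell:=(1,0)$ for even $\ell$ and $w_\ell:=(0,1)$ for odd $\ell$.

Take signs $\omega_\ell\in\{\pm1\}$, with $\omega_\ell=1$ for $\ell\ge2I$. They determine estimates

$$
\hat c_0:=0,\qquad \hat c_{\ell+1}:=\begin{cases}\hat c_\ell-\frac12\omega_\ell q_\ell w_\ell&\text{if }\ell<2I,\\ \hat c_\ell&\text{otherwise.}\end{cases}
$$

They also determine a continuous *track* $u^\omega(t)$, which starts at the origin and behaves as follows during lap $\ell$.

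- The component $v$ runs at unit speed around the rectangle
$$0\to\omega_\ell w_\ell\to\omega_\ell w_\ell+w_{\ell+1}\to-\omega_\ell w_\ell+w_{\ell+1}\to-\omega_\ell w_\ell\to0 .$$
- The component $y$ moves affinely from $\hat c_\ell$ to $\hat c_{\ell+1}$ during $[6\ell+1,6\ell+2]$ and is otherwise constant.
- The component $s$ grows at rate $q_\ell$.

Consecutive edges traversed by $v$ are orthogonal, also across laps, and $v$ always has an integer coordinate.

**Feasible set.** The *nodes* are the points $u^\omega(t)$ with $t\in\{0,\tau,2\tau,\dots\}\cap[0,T)$. Tracks whose signs agree for all $\ell$ with $6\ell<t$ share their node at time $t$.

Each node $P=(v,y,s)$ in lap $\ell$ has a *decoy* $P^*=(v^*,y,s)$, obtained by moving each coordinate of $v$ by $\eta q_\ell$ away from a nearest integer. Both coordinates of $v^*$ are then at distance at least $\eta q_\ell$ from $\mathbb Z$. The costs are

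$$
b_P:=-\langle\hat c_\ell,v\rangle-4s,\qquad b_{P^*}:=-\langle\hat c_\ell,v^*\rangle-4s-q_\ell^2 .
$$

With one binary variable for each node and each decoy, $\mathcal X$ is given by $u=\sum_Pz_PP$ and $\sum_Pz_P=1$. The starting point is the node at time $0$.

**Objective.** Let $H(\alpha,\beta):=\alpha^2\beta^2/(\alpha^2+\beta^2)$, with $H(0,0):=0$, and

$$
g(u):=\frac{30}{\kappa_m\eta^2}\,H(\sin\pi v_1,\sin\pi v_2).
$$

The function $H$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Moreover $\|v\|,\|v^*\|\le2$, $\|y\|\le1$ and $0\le s\le30$. Hence (A1)–(A3) hold with constants independent of $\varepsilon$.

Both $g$ and $\nabla g$ vanish at nodes. A subproblem centered at a node therefore minimizes

$$
F(Q):=b_Q+\langle c,Q\rangle
$$

over the trust region, and $F=f_c$ at nodes. At decoys, the bounds $H\ge\frac12\min\{\alpha^2,\beta^2\}$ and $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$ give

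$$
g(P^*)\ge60\,q_\ell^2/\kappa_m\qquad\text{for }P\text{ in lap }\ell. \tag{7}
$$

Call $\omega_\ell$ *correct* if $\ell\ge2I$ or $\omega_\ell\langle c_v-\hat c_\ell,w_\ell\rangle\le0$. A track is correct if all its signs are. Any correct initial sequence of signs extends to a correct track.

Along a track, the formula $F=\langle c_v-\hat c_\ell,v\rangle+\langle c_y,y\rangle+(c_s-4)s$ defines a continuous function of time, since $v=0$ between laps. If $\omega_0,\dots,\omega_{\ell-1}$ are correct, bisection gives the first of the following bounds, and the second follows from it:

$$
\|c_v-\hat c_\ell\|\le q_\ell,\qquad -7q_\ell\le\dot F\le-q_\ell\quad\text{almost everywhere in lap }\ell. \tag{8}
$$

The next lemma says that the tracks offer no shortcuts.

**Lemma 4.1.** Let $P=u^\omega(t)$ and $Q=u^{\omega'}(t')$ be nodes in laps $\ell$ and $\ell'$, with $d:=\|P-Q\|\le q_\ell/100$. Then one of the following holds:

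- (a) $\omega_j=\omega'_j$ whenever $6j<\min\{t,t'\}$, so that one track contains both nodes;
- (b) $\ell'=\ell$, the signs first differ at $\ell$, and $(t-6\ell)+(t'-6\ell)\le d$.

In both cases, $|t-t'|\le2d$ and $\omega_j=\omega_j'$ for all $j<\ell'$.

*Proof.* The function $s(t)$ is common to all tracks and has slope at least $q_\ell/2$ up to the end of lap $\ell+1$. Hence $|t-t'|\le1/50$. In case (a), the claims follow because consecutive edges are orthogonal and have length at least one.

Otherwise let $j$ be the first index at which the signs differ, so that $t,t'>6j$. Suppose $t,t'\ge6j+2$. At time $6j+2$, the values of $\langle y,w_j\rangle$ on the two tracks differ by $q_j$. Up to time $\max\{t,t'\}$ they change again only in laps $j+2,\dots,j+2i$, for some $i\ge0$ with $j+2i\le\min\{\ell+1,2I-1\}$. Therefore

$$
d\ge q_j-(q_{j+2}+\dots+q_{j+2i})=q_{j+2i}\ge q_\ell/2,
$$

a contradiction.

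So $t,t'\in(6j,6j+2+1/50)$ and $j=\ell=\ell'$. The values of $\langle v,w_j\rangle$ at $P$ and $Q$ have opposite signs, with moduli at least $\min\{t-6j,49/50\}$ and $\min\{t'-6j,49/50\}$. These moduli sum to at most $d\le1/100$, which gives (b). ∎

**Lemma 4.2.** Let $x^k$ be a node $P=u^\omega(t)$ of a correct track, in lap $\ell$, with $t<T-1$. Write $q:=q_\ell$ and assume $e_k\le8q^2/\kappa_m$. Then a trial with radius $\Delta\in[\tau,2\Gamma\eta q]$ does not stop the algorithm, and one of the following holds:

1. it is rejected, and $\Delta\ge\eta q/2$;
2. it is accepted with $a_k\ge\Psi_k$ and $\Delta<\eta q$. The new iterate is a node $Q$ of a correct track, at a time $t'$ with $|t'-t|\le2\eta q$, and $F(P)-F(Q)\le q^2$.

*Proof.* The next node on the track lies within distance $\tau$, so (8) gives $\Psi_k\ge2^{-I}\tau>\varepsilon$.

Let $Q=u^{\omega'}(t')$, in lap $\ell'$, be a node such that $Q$ or $Q^*$ lies in the trust region. Since $\Delta\le q/500$, comparing the $s$-coordinates shows that $|\ell'-\ell|\le1$. Hence $q/2\le q_{\ell'}\le2q$ and $\|P-Q\|\le\Delta+2\eta q\le q/250$. By Lemma 4.1, $P$ and $Q$ are joined by pieces of track of total duration at most $q/125$, on which (8) holds. Consequently

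$$
|F(Q)-F(P)|\le q^2/8,\qquad |F(Q^*)-F(Q)+q_{\ell'}^2|\le2\eta\,q_{\ell'}^2. \tag{9}
$$

Suppose the subproblem returns a decoy $Q^*$. By (7) and (9),

$$
f_c(Q^*)\ge F(P)-5q^2+15q^2/\kappa_m>F(P)+e_k=m_k,
$$

so the trial is rejected. Also $\Delta\ge\eta q_{\ell'}\ge\eta q/2$, because the $v$-part of $P$ has an integer coordinate.

Suppose it returns a node $Q$. Then $a_k=e_k+\Psi_k$, so the trial is accepted. By (9), $F(P^*)<F(Q)$. Thus $P^*$ is outside the trust region and $\Delta<\eta q$. The bounds on $t'$ and $F(Q)$ follow from Lemma 4.1 and (9).

It remains to show that $Q$ lies on a correct track. Its signs before lap $\ell'$ agree with $\omega$. So this can fail only if $t'>6\ell'$ and $\omega'_{\ell'}=-\omega_{\ell'}$ is incorrect. In that case Lemma 4.1 places $Q$ on the first edge of lap $\ell'$. It also shows that $\langle v,w_{\ell'}\rangle$ at $P$ is zero in case (a), and has the sign $\omega_{\ell'}$ otherwise. Let $\bar Q$ be the node obtained from $Q$ by flipping $\omega'_{\ell'}$. Then $\|\bar Q-P\|\le\|Q-P\|$ and

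$$
F(\bar Q)-F(Q)=-2(t'-6\ell')\,\omega'_{\ell'}\langle c_v-\hat c_{\ell'},w_{\ell'}\rangle<0 ,
$$

contradicting the optimality of $Q$. ∎

**Theorem 4.3.** Let $n\ge5$. Fix any parameters of Algorithm 1 and a rule with expansion at most $\Gamma$, such as (C). There are $L,R,G,\gamma>0$ with the following property. For every sufficiently small $\varepsilon$, there exist an instance satisfying (A1)–(A3) and a point $x^0$ such that, for **every** $c$ with $\|c\|_\infty\le1$, every run from $x^0$ accepts at least $\gamma/\varepsilon$ trials.

*Proof.* Use the instance above, with any additional real variables fixed at zero. We show by induction that Lemma 4.2 applies to every trial until an iterate has time at least $T-1$. It applies initially, as $\Delta_0=\eta$, $q_0=1$ and $e_0=0$.

Write $q_{(k)}$ for the scale of the lap containing $x^k$. After a rejection, the radius is at least $\kappa\eta q_{(k)}/2\ge\tau$. After an acceptance,

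$$
\tau\le\Delta_{k+1}\le\Gamma\eta q_{(k)}\le2\Gamma\eta q_{(k+1)} .
$$

To bound $e_k$, note that each step changes the time by at most $2\eta$, and that the scale changes only at multiples of $12$, by a factor of two. Thus $q_{(j)}^2\le4\cdot2^{\eta(k-j)}q_{(k)}^2$ for $j<k$. Since $(1-\kappa_m)2^\eta\le1-\kappa_m/2$, we obtain

$$
e_k=\sum_{j<k}(1-\kappa_m)^{k-j}\big(f_c(x^j)-f_c(x^{j+1})\big)\le4q_{(k)}^2\sum_{i\ge1}\Big(1-\frac{\kappa_m}2\Big)^i\le\frac{8q_{(k)}^2}{\kappa_m}.
$$

This completes the induction.

Before it can stop, the run must therefore cross the time interval $[12I+1,T-1]$ in steps of duration at most $2\eta2^{-I}$. By the maximality of $I$, the number of these steps is at least

$$
\frac{6\cdot2^I-2}{2\eta2^{-I}}\ge\frac{4^I}{\eta}\ge\frac{\kappa}{8\varepsilon}. \qquad∎
$$

Since $L,R,G$ do not depend on $\varepsilon$, Theorem 3.3 applies to these same instances. For fixed $\sigma\le1$, replacing (C) with (R) lowers their expected cost from $\Theta(1/\varepsilon)$ to $O(\log^2(1/\varepsilon))$.

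### 4.2 A valley for every perturbation

The second example contains of the order of $\sigma^{1-n}$ flat valleys with different slopes, one of which nearly cancels any given $c_1$.

**Theorem 4.4.** Let $n\ge3$ and $\kappa_m=1$, and fix the other parameters. There are $L,R,G,\gamma>0$ with the following property. For every sufficiently small $\sigma$, some instance satisfying (A1)–(A3) has, for all $|c|\le\sigma$ and $\varepsilon\le\sigma^{5n}$,

$$
N(c,\varepsilon)\ge\begin{cases}\gamma\,\sigma^{-n}\log^2(1/\varepsilon)&\text{under (R)},\\ \gamma\,\sigma^{-n}\log(1/\varepsilon)&\text{under (M)}.\end{cases}
$$

*Proof.* After scaling we may assume $\Delta_0=1$ and $\varepsilon\le\sigma^{4n}$. Under (R) we consider the run that always resets to $1$. For a constant $\beta\in(0,1/2)$ chosen below, put

$$
\nu:=\lfloor\beta/\sigma\rfloor,\qquad h:=1/\nu,\qquad\lambda:=2\sigma h^{n-1}.
$$

Then $\sigma\le\beta h$ and $\sigma^n\le\lambda=O(\sigma^n)$.

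*The instance.* Let $u_1\in[-3,3]$, $u_2\in[-1,9]$ and $u_i\in h\mathbb Z\cap[0,2]$ for $i\ge3$. Each value of $u_i$, $i\ge3$, is selected by a binary variable of cost $-u_i^2/2$.

Fix two smooth functions on $\mathbb R$. The first, $W$, is nonnegative, $8$-periodic and equal to $t^2/2$ on $[-2,2]$. The second, $S$, vanishes on $[-2,2]$ and satisfies $S(t+8)=S(t)+1$. Define

$$
\chi(u):=-\sigma+\lambda\Big(S(u_2/h)+\sum_{i=3}^n\nu^{i-2}\,\frac{u_i}h\Big),\qquad\psi(u):=\frac\lambda2u_1^2+u_1\chi(u),
$$

$$
g(u):=h^2W(u_2/h)+\frac12\sum_{i=3}^nu_i^2+\psi(u).
$$

As $n\ge3$, the function $\chi$ and its first two derivatives are $O(\sigma)$ on the bounding box. Hence (A1)–(A3) hold uniformly in $\sigma$, and $\psi+\langle c,\cdot\rangle$ is $C\sigma$-Lipschitz there, with $C$ independent of $\beta$. Choose $\beta:=\varrho/(20(C+2))$. On $\mathcal X$ we have

$$
f_c=h^2W(u_2/h)+\psi(u)+\langle c,u\rangle .
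$$

*The valley.* Since $\lambda\nu^{n-1}=2\sigma$, there are digits $j_2,\dots,j_n\in\{0,\dots,\nu-1\}$ such that

$$
\bar\chi:=-\sigma+\lambda\sum_{i=2}^n\nu^{i-2}j_i\qquad\text{satisfies}\qquad|c_1+\bar\chi|\le\lambda .
$$

The *valley* is the part of $\mathcal X$ where $|u_2-8hj_2|\le2h$ and $u_i=hj_i$ for $i\ge3$. There, up to a constant,

$$
f_c=\tfrac12\alpha^2+\tfrac\lambda2\zeta^2,\qquad\alpha:=u_2-8hj_2+c_2,\qquad\zeta:=u_1+(c_1+\bar\chi)/\lambda .
$$

Start in the valley with $\zeta_0=1$ and with some $\alpha_0\in(0,\lambda)$ that is not an integer combination of powers of $\kappa$. Put

$$
\vartheta:=\kappa(1-\varrho)/2,\qquad A:=4/\min\{\vartheta,2\varrho\},\qquad D_k:=|\alpha_k|+\lambda\zeta_k .
$$

We claim that, for small $\sigma$, all iterates lie in the valley and satisfy

$$
0<\zeta_k\le1,\qquad0<|\alpha_k|\le A\lambda\zeta_k. \tag{10}
$$

Assume this up to index $k$. For small $\sigma$ it implies $|u_2^k-8hj_2|\le2\sigma\le h$ and $D_k<h$.

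*Radii $\Delta\in[h,1]$.* Increasing $u_3$ by $h\lfloor\Delta/h\rfloor\ge\Delta/2$ is feasible and shows that

$$
\Psi_k\ge\Delta^2/8-C\sigma\Delta>\Delta^2/16>\varepsilon .
$$

The actual decrease satisfies $a_k\le2\sigma^2+C\sigma\Delta\le\varrho\Delta^2/20$. These trials are therefore rejected.

*Radii $\Delta<h$.* The feasible part of the trust region lies in the valley. The unique solution moves $\alpha$ and $\zeta$ by $\Delta$ against their signs, so

$$
\Psi_k=D_k\Delta,\qquad a_k=D_k\Delta-\tfrac12(1+\lambda)\Delta^2 .
$$

It follows that accepted radii are at most $2(1-\varrho)D_k$, and that all rejected radii exceed $(1-\varrho)D_k$.

Under either rule, a radius $\Delta<1$ is tried only if $\Delta/\kappa$ was rejected at an iterate $x^j$ within distance $\Delta/(2\kappa)$. Then $D_k\le D_j+\Delta/\kappa\le\Delta/\vartheta$. So every trial has $\Delta\ge\vartheta D_k$, and the accepted one gives

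$$
|\alpha_{k+1}|=\big||\alpha_k|-\Delta_k\big|\le(1-4/A)|\alpha_k|+2\lambda\zeta_k\le(A-2)\lambda\zeta_k,
$$

$$
\zeta_k\ge\zeta_{k+1}\ge(1-2(A+1)\lambda)\,\zeta_k .
$$

Also $\alpha_{k+1}\ne0$, by the choice of $\alpha_0$. This proves (10) once $A(A+1)\lambda\le1$.

*Counting.* As long as $\zeta_k\ge\varepsilon^{1/5}$, trials with $\Delta<h$ have

$$
\Psi_k\ge\vartheta\lambda^2\zeta_k^2\ge\vartheta\varepsilon^{9/10}>\varepsilon,
$$

so the run continues. Each step lowers $\log\zeta_k$ by at most $4(A+1)\lambda$. Hence $\Omega(\lambda^{-1}\log(1/\varepsilon))$ iterations have $\varepsilon^{1/5}\le\zeta_k\le\varepsilon^{1/10}$, which proves the bound for (M). In each of them, the accepted radius is at most $\zeta_k\le\varepsilon^{1/10}$. Rule (R) needs at least $\frac1{10}\log_{1/\kappa}(1/\varepsilon)$ trials to reach it, which proves the other bound. ∎

## 5 Final remarks

On a mixed-integer set, a small trust region gives no information about larger ones, and a random perturbation does not make up for this. Uniform logarithmic bounds come from testing the large radii again, and rule (M) shows that it suffices to do so after the iterate has moved by a comparable distance.

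The factor $\sigma^{-n}$ is unavoidable by Theorem 4.4. Our upper bounds are therefore informative for problems with few nonlinear variables and arbitrarily many integer ones, and they do not predict the iteration counts observed in [4]. We leave open whether the classical rule can attain its worst case with fewer than five real variables, and how it behaves when the integer costs $b$ or the constraints are perturbed as well.
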